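# Tight One-Pass Memory Bounds for Aggregation Involvement Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active learning for graph neural networks selects a few nodes to label, and on large graphs the selection itself must fit in memory. Aggregation Involvement Maximization (AIM) was proposed as a low-memory selection problem. It rewards $B$ seeds for the nodes within $k$ hops and gives indirect credit to nodes one hop further. Its known solution, however, holds the whole graph. In this paper, we determine how much of that memory can be saved when the edges are read once, in arbitrary order.

Consider $n$ nodes, $m$ edges, nonnegative similarities and an approximation factor $\alpha$ above a fixed constant. Up to polylogarithmic factors and an additive $\tilde O(n)$, the optimal memory for $k=1$ is
$$\frac{\min\{m,\;n^2/(\alpha B)\}}{\alpha\min\{\alpha,B\}}.$$
For each fixed $k\ge2$ and a worst-case training set, it is $\min\{m,n^2/\alpha\}$, provided $B\le cn/\alpha$ for a small constant $c$. If every node may be labelled and $\alpha$ is constant, it is $\min\{m,n^2/B\}$ for each fixed $k$. The lower bounds are unconditional and hold when all features are identical. One-hop coverage alone needs only $\tilde O(n)$ memory for a constant factor, so the indirect credit can raise the cost from nearly linear to nearly quadratic.

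## 1 INTRODUCTION

Graph neural networks (GNNs) need labelled nodes, and labels are expensive. The authors of [1] choose the nodes to label without seeing a model or any label, by solving the AIM problem. They prove that its objective is monotone and submodular, and their algorithm GreedyET attains a $1-1/e$ fraction of the optimum. A central claim of [1] is a small memory footprint. Their measurements exclude methods that reload data from disk repeatedly.

Despite these savings, GreedyET stores every edge, and it has been unclear whether this is necessary. AIM resembles maximum coverage, for which one pass and nearly linear memory preserve the greedy ratio up to $\varepsilon$ [2, 3]. One might therefore expect a similar summary for AIM.

**Our objective** is to find the least memory that any AIM algorithm needs when it cannot reload the edges. Write $\beta=\min\{\alpha,B\}$. Table 1 gives the answer.

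**Table 1: Optimal one-pass memory, up to polylogarithmic factors and an additive $\tilde O(n)$**

| Hops | Nodes that may be labelled | Range | Memory | Theorems |
|---|---|---|---|---|
| $k=1$ | all, or a worst-case subset | $\alpha\ge\alpha_0$, a constant | $\min\{m,n^2/(\alpha B)\}/(\alpha\beta)$ | 1, 3 |
| $k\ge2$ | a worst-case subset | $\alpha\ge2$, $B\le cn/\alpha$ | $\min\{m,n^2/\alpha\}$ | 2, 4 |
| $k\ge1$ | all | constant $\alpha\ge2$ | $\min\{m,n^2/B\}$ | 1, 5 |

Our contributions are as follows:

- We show that the linear memory of GreedyET is optimal, in the sense of Table 1, whenever $m\le n^2/B$. This remains true for every constant approximation factor and unlimited running time.
- We settle the trade-off for $k=1$, which changes form at $B=\alpha$. With $\tilde O(n)$ memory on unrestricted graphs, the best factor is $\max\{\sqrt n/B,\,(n/B)^{1/3}\}$, up to polylogarithmic factors.
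- We separate the two settings $k=1$ and $k=2$ used in [1]. For $k\ge2$ and a worst-case training set, $\tilde O(n)$ memory improves only polylogarithmically on the factor $n/B$ that arbitrary seeds achieve.
- When every node may be labelled, we give a deterministic algorithm that keeps the ratio $1-1/e-\varepsilon$ with $O(n+n^2/(\varepsilon B))$ words.

## 2 RELATED WORK

**Streaming coverage.** For maximum coverage with $N$ sets, Bateni, Esfandiari and Mirrokni [2] and McGregor and Vu [3] obtain the ratio $1-1/e-\varepsilon$ with $\tilde O(N)$ memory. The algorithm of [2] allows the set–element incidences to arrive in any order. Assadi [4] proves a lower bound of $\tilde\Omega(N/\varepsilon^2)$ for the ratio $1-\varepsilon$. Indyk and Vakilian [5] show that estimating the optimum within a factor $\alpha$ takes $\tilde\Theta(N/\alpha^2)$ memory. For constant factors these bounds are nearly linear in $N$, which is at most $n$ for AIM. Our one-hop algorithm borrows element sampling from [2, 3] and the treatment of frequent elements from [2].

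**Neighborhoods in changing or streamed graphs.** Feigenbaum et al. [6] show that the first few layers of a breadth-first search are hard to compute in a stream. For $B=1$, our Theorem 2 is an indexing argument of the kind that is standard in that literature. For general $B$ we use the conditioning method of Bar-Yossef et al. [7], in the spirit of lower bounds for approximate membership [8]. Peng [9] proves conditional update-time lower bounds for influence maximization by changing which elements are valuable after the sets are fixed. Our hard instances share this idea. We are not aware of an earlier memory lower bound for AIM.

## 3 PRELIMINARY AND PROBLEM DEFINITION

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and at most $m$ edges. The nodes of $V_{train}\subseteq V$ are called *candidates*. Let $\delta_k(S)$ be the set of nodes within $k$ hops of $S$, including $S$ itself.

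Each edge carries a nonnegative similarity of $O(\log n)$ bits. For $C\subseteq V$, let $P_v(C)$ be the fraction of the total similarity at $v$ that lies on edges from $v$ to $C$. We set $P_v(C)=0$ if that total is zero.

**Total involvement.** Fix the threshold $t\in(0,1)$ of [1] and put $a=\operatorname{artanh}t$. In Equation 6 of [1], the distribution uniformity cancels against the normalization factor. The objective is therefore
$$Q(S)=|\delta_k(S)|+\sum_{v\notin\delta_k(S)}\tanh\big(a\,P_v(\delta_k(S))\big).$$
It is monotone and submodular [1, Theorems 2 and 3], and hence subadditive. We also have $Q(S)\le n$, and $tx\le\tanh(ax)\le ax$ for $x\in[0,1]$. Let $OPT$ be the maximum of $Q$ over sets of at most $B$ candidates.

**Definition 1 (One-pass $\alpha$-approximation).** *The algorithm knows $V$, $V_{train}$ and all parameters. It reads each edge once, with its similarity, in an arbitrary order. It then outputs a set $S$ of at most $B$ candidates, and $Q(S)\ge OPT/\alpha$ must hold with probability at least $2/3$. Its memory is the largest number of bits that it ever stores.*

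If $\alpha B\ge n$, then any $B$ candidates suffice (or all of them, if there are fewer). Throughout, $k$ and $t$ are fixed, $n$ is large, $L=\lceil\log_2n\rceil$ and $\beta=\min\{\alpha,B\}$. A word has $O(L)$ bits, and $\tilde O$ hides powers of $L$. Entropies are in nats.

**Standard facts.** We use the following.

- **(F1) Bernstein's inequality.** If $Y$ is a sum of independent variables in $[0,\omega]$, then $\Pr[\,|Y-\mathbb EY|>\mathbb EY/2+\lambda\omega\,]\le2e^{-\lambda/5}$.
- **(F2) Greedy [10].** Let $g$ be nonnegative, monotone and submodular. From any starting set, $b$ greedy steps reach a value of at least $(1-e^{-b/|S|})g(S)$, for every nonempty $S$.
- **(F3) Shearer's inequality [11].** If a random index set $I$ is independent of a vector $x$ and contains each index with probability $p$, then $H(x_I\mid I)\ge pH(x)$.
- **(F4) The Donsker–Varadhan inequality.** $\mathbb E_\mu X\le \mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^X$.

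## 4 THE MEMORY COST OF AGGREGATION INVOLVEMENT

We first explain what distinguishes AIM from ordinary coverage (Sec. 4.1). We then prove the lower bounds (Sec. 4.2) and give matching algorithms (Sec. 4.3).

### 4.1 From AIM to Coverage with Late Weights

Indirect involvement acts as a weight on the covered nodes, and this weight is known only when the stream ends.

EXAMPLE 1. *Let $k=1$, and suppose that the last edges of the stream attach $D$ leaves to a node $r$. Every earlier neighbor of $r$ now earns an extra $tD$ as a seed. When its edge to $r$ arrived, nothing distinguished that edge from the others.*

The weights themselves are cheap to compute.

LEMMA 1. *In one pass and $\tilde O(n)$ bits, one can compute weights $w(r)\ge1$ such that, with probability $1-o(1)$, the function $f(S)=\sum_{r\in\delta_k(S)}w(r)$ satisfies*
$$\tfrac t3\,f(S)\le Q(S)\le2(1+a)f(S)\qquad\text{for all }S.$$

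PROOF. Put $w^*(r)=1+\sum_vP_v(\{r\})$ and $C=\delta_k(S)$. Then $w^*(C)=|C|+\sum_vP_v(C)$, so $Q(S)\le(1+a)w^*(C)$. Also
$$w^*(C)\le2|C|+\sum_{v\notin C}P_v(C)\le\tfrac2t\,Q(S).$$

By weighted reservoir sampling, each node $v$ with nonzero total similarity draws $20L$ independent neighbors from $P_v$. Let $w(r)$ be one plus the number of draws equal to $r$ divided by $20L$. Apply (F1) with $\omega=1/(20L)$ and $\lambda=10L$. With probability $1-o(1)$, we get $|w(r)-w^*(r)|\le w^*(r)/2$ for every $r$. □

For $k=1$, a second pass removes the difficulty. Replace each $r$ by $\lceil w(r)\rceil$ unit elements and run the algorithm of [2]. This gives a constant factor with $\tilde O(n)$ bits, so the restriction to one pass is essential.

### 4.2 Theoretical Analysis

#### 4.2.1 Every node is a candidate.

Define
$$\Phi_1=\frac{\min\{m,\,n^2/(\alpha B)\}}{\alpha\beta},\qquad \Phi_2=\frac{\min\{m,\,n^2/(\alpha^2B)\}}{\alpha\beta}.$$

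THEOREM 1. *Let $V_{train}=V$, let all similarities be 1, and let $\alpha\ge1$. Every one-pass $\alpha$-approximation needs*

*(a) $\Omega(\Phi_1/L^2)$ bits, if $k=1$ and $\Phi_1\ge nL^5$;*

*(b) $\Omega(\Phi_2/L^3)$ bits, if $k\ge2$ and $\Phi_2\ge nL^5$.*

A single heavy node cannot make the instance hard, since it could be chosen as a seed. We therefore hide seeds that each reach many moderately heavy nodes, while every other node reaches only a few.

PROOF. **Parameters.** Put $\ell=\lceil4\alpha L/t\rceil$ and $D=\lfloor n/(4kB\ell)\rfloor$. Let
$$h_0=\min\{m/n,\,D\}\ \text{ if }k=1,\qquad h_0=\min\{m/n,\,D/\ell\}\ \text{ if }k\ge2.$$
Either hypothesis gives $n/(\alpha^2B)\ge L^5$, so $D=\Theta(n/(\alpha BL))$. Hence $h_0=\Omega(\alpha\beta\Phi_1/(nL))$ in case (a) and $h_0=\Omega(\alpha\beta\Phi_2/(nL^2))$ in case (b). In both cases $h_0=\Omega(\ell L^2)$.

Choose a prime $h\in[h_0/2,h_0]$. Put $g=\lfloor n/(4h\ell)\rfloor$ and $M=gh^2$. Since $h\le D$, we have $g\ge B$. Since $M\ge nh/(8\ell)$, it suffices to prove a bound of $\Omega(M/\beta)$ bits.

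**First part of the stream.** There are $g$ disjoint blocks. Each block has *ports* $(i,y)\in[\ell]\times\mathbb F_h$ and *owners* $(\sigma,j)\in\mathbb F_h\times[\ell]$. For $\sigma,b\in\mathbb F_h$, the *line* of slope $\sigma$ and intercept $b$ is the set of ports
$$\{(i,\sigma i+b):i\in[\ell]\}.$$
There are $M$ lines in total. Each line $e$ receives an independent uniform symbol $x_e\in[\ell]$. If $e$ has slope $\sigma$, all its ports are joined to the owner $(\sigma,x_e)$. Parallel lines are disjoint, so the graph is simple and each port is adjacent to exactly $h$ owners.

**Second part of the stream.** Choose $B$ distinct blocks uniformly, and one uniform line in each. Let $I$ be this set of lines. Their ports are *active*, and their $B$ owners are *true*.

From each active port, run a path of $k-1$ edges to a *hub*. For $k=1$ the hub is the port itself. Attach $D$ leaves to each hub. The path and its leaves form the *tail* of the port.

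The blocks use at most $n/2$ nodes and $m/4$ edges. The tails add at most $n/4$ nodes and $n/4$ edges. All remaining nodes are isolated.

**Values of seeds.** The degree of an owner is $\ell\cdot\mathrm{Bin}(h,1/\ell)$. Since $h/\ell=\Omega(L^2)$, all owner degrees lie in $[h/2,2h]$ with probability $1-o(1)$.

Now consider an owner that is not true, in a chosen block. If it has the slope of the chosen line, it is adjacent to no active port. Otherwise the $\ell$ active ports lie on $\ell$ distinct lines of its slope, so it is adjacent to $\mathrm{Bin}(\ell,1/\ell)$ of them. This number exceeds $L$ with probability at most $1/L!$. By a union bound, with probability $1-o(1)$ it is at most $L$ for all such owners. Assume that both events hold.

The true owners reach all hubs in $k$ hops, so
$$OPT\ge tB\ell D.\tag{1}$$

Fix any node $z$. A leaf contributes to $Q(\{z\})$ only if its hub is within $k$ hops of $z$. This requires that $z$ lie on that tail, or be an owner adjacent to its port. So leaves contribute at most $\ell D$ if $z$ is a true owner, and at most $LD$ otherwise.

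The other nodes contribute $O(D)$:

- If $k\ge2$, a block and its paths have at most $2h\ell+k\ell=O(D)$ nodes.
- If $k=1$, then $\delta_1(z)$ contains at most $2h+1$ owners and ports. Each is adjacent to at most $2h$ owners and ports, all of degree at least $h/2$. A port outside $\delta_1(z)$ has no leaf in $\delta_1(z)$. The contribution is thus at most $(2h+1)(1+4a)=O(D)$.

Let $X$ be the number of true owners in the output $S$. By subadditivity, for large $n$,
$$Q(S)\le X\ell D+2BLD.$$
If the algorithm succeeds, then (1) gives $X\ge tB/\alpha-2BL/\ell\ge tB/(2\alpha)$. As $X$ is an integer, also $X\ge1$. Together these give $X\ge tB/(2\beta)$. Therefore
$$\mathbb EX\ge\frac{tB}{4\beta}.\tag{2}$$

**Information.** Fix the random bits of the algorithm so that (2) still holds. Let $\Pi$ be its $s$-bit memory state after the first part. The output is a function of $(\Pi,I)$. The set $I$ is independent of $(x,\Pi)$ and contains each line with probability $B/M$. Applying (F3) conditionally on $\Pi$ gives
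$$B\ln\ell-H(x_I\mid I,\Pi)\le\frac BM\big(M\ln\ell-H(x\mid\Pi)\big)\le\frac{Bs}M.\tag{3}$$
The left side is the expected divergence of the conditional law of $x_I$ from the uniform law.

Fix $(\Pi,I)$, and hence $S$. Each seed is a possible owner of at most one line of $I$. So under the uniform law of $x_I$, the count $X$ is a sum of independent indicators with total mean at most $B/\ell$. Under that law, $\ln\mathbb Ee^X\le(e-1)B/\ell$. By (F4) and (3),
$$\mathbb EX\le\frac{Bs}M+\frac{2B}\ell.$$
Since $\ell\ge\beta L$, comparison with (2) yields $s=\Omega(M/\beta)$. □

#### 4.2.2 Only training nodes are candidates.

With two or more hops, the decisive edge need not touch a candidate. The lower bound then no longer decreases with the budget.

THEOREM 2. *Let $k\ge2$, $\alpha\ge1$, $m\ge2n$ and $B\le tn/(64k\alpha)$. Let $|V_{train}|=4B$ and let all similarities be 1. Every one-pass $\alpha$-approximation needs $\Omega(\min\{m,n^2/\alpha\})$ bits.*

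PROOF. Put
$$h=\lfloor tn/(8k\alpha)\rfloor\ge8B,\qquad g=\lfloor n/(8h)\rfloor,\qquad\gamma=\min\{1/2,\;m/(nh)\}.$$

**The stream.** Take $g$ blocks, each with $h$ *ports* and $h$ *relays*, none of them candidates. Independently for each port $u$, choose a uniform set $Y_u$ of $4B-1$ relays in its block. Join $u$ to each relay of its block outside $Y_u$ independently with probability $\gamma$. These edges come first.

Next choose a uniform port $u$ and a uniform relay $v\notin Y_u$ in its block. Put $U=Y_u\cup\{v\}$. Join the $j$-th candidate to the $j$-th smallest relay of $U$ by a path of $k-1$ edges, and attach $\lfloor n/2\rfloor$ leaves to $u$.

The construction uses at most $n$ nodes. The first part has at most $m/8$ edges in expectation, and the second has fewer than $n$. So the graph has at most $m$ edges with probability $1-o(1)$, even conditioned on the presence of $uv$.

Let $\xi$ indicate that $uv$ is an edge. Let $T$ indicate that the candidate joined to $v$ is in the output.

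**If $\xi=1$.** This candidate is the only one within $k$ hops of $u$, and its value is at least $t\lfloor n/2\rfloor$. A seed set without it earns only from the block and the paths. Its value is at most
$$2h+4B(k-1)\le\tfrac32kh\le\frac{3tn}{16\alpha}.$$
A successful output must therefore contain the candidate, and $\Pr[T=1\mid\xi=1]\ge0.6$.

**If $\xi=0$.** No relay of $U$ is adjacent to $u$. Given $u$, $U$ and all edges, each member of $U$ is equally likely to be $v$. The output has at most $B$ nodes, so $\Pr[T=1\mid\xi=0]\le1/4$.

**Information.** We have $\Pr[\xi=1]=\gamma\le1/2$. By Pinsker's inequality,
$$I(\xi;T)\ge\gamma\,\mathrm{KL}\big((T\mid\xi=1)\,\|\,T\big)\ge2\gamma\big(0.35(1-\gamma)\big)^2\ge\gamma/20.$$

Let $\Pi$ be the $s$-bit state after the first part, $R$ the random bits of the algorithm, and $Y$ the collection of all sets $Y_u$. The bit $\xi$ is independent of $(u,v,Y,R)$, and $T$ is a function of these and $\Pi$. Given $Y$ and $R$, the $gh(h-4B+1)$ possible edges of the first part are independent, and $uv$ is a uniform one among them. Hence
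$$I(\xi;T)\le I(\xi;\Pi\mid u,v,Y,R)\le\frac{s}{gh(h-4B+1)}.$$
It follows that $s=\Omega(\gamma gh^2)=\Omega(\min\{m,nh\})$. □

### 4.3 The Solution

All three algorithms run in polynomial time. Put $\alpha_0=336(1+a)/t$.

#### 4.3.1 One hop.

THEOREM 3. *For $k=1$, any training set and $\alpha\ge\alpha_0$, there is a one-pass $\alpha$-approximation using $\tilde O(n+\Phi_1)$ bits.*

The algorithm DoubleSample samples both ends of an edge. If the optimum relies on a few valuable seeds, all candidates must be kept, but a sparse sample of their neighbors reveals which ones are valuable. If it relies on many modest seeds, neighbors must be sampled more densely, but most candidates can be dropped. In every case the product of the two rates is $\tilde O(1/(\alpha\beta))$.

We describe the algorithm for an integer $\alpha$ with $\alpha B<n$. Appendix A shows that it then achieves the factor $\alpha_0\alpha$. Put
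$$\kappa=600L,\qquad D=\Big\lceil\frac{2nL}{\alpha B}\Big\rceil,\qquad J=\max\{0,\lfloor\log_2(\beta/\kappa)\rfloor\},\qquad p_j=\min\Big\{1,\frac{\kappa^22^j}{\alpha\beta}\Big\}.$$

**Algorithm 1: DoubleSample**

*Before the stream:*

1. Draw a list $Z$ of $\alpha B$ independent uniform candidates.
2. For $j=0,\dots,J$, put each candidate in $A_j$ with probability $2^{-j}$ and each node in $R_j$ with probability $p_j$, all independently.

*During the stream:*

3. Compute the weights $w$ of Lemma 1.
4. For each node $r$, count the candidates seen in $\delta_1(r)$, starting with $r$ if it is a candidate. Remember one of them as the *guard* of $r$, preferring a member of $Z$.
5. Store the pair $(u,r)$ at level $j$ if $u\in A_j$, $r\in R_j$, and $u$ is among the first $D$ candidates seen in $\delta_1(r)$.

*After the stream:*

6. Group the nodes by guard. The guards of the $B$ heaviest groups form a solution. Its *score* $\Gamma$ is the total weight of these groups.
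7. Put $\omega=\Gamma/B$. Let $V_0$ be the set of nodes $r$ with $w(r)\le\omega$ and between 1 and $D$ candidates in $\delta_1(r)$. For $S\subseteq A_j$, the stored pairs determine
$$\hat f_j(S)=w\big(\delta_1(S)\cap V_0\cap R_j\big)/p_j.$$
8. Put $\Delta_j=15L\omega/p_j$ if $p_j<1$, and $\Delta_j=0$ otherwise. For each $j$, run up to $B$ greedy steps on $\hat f_j$. Give each prefix $S$ the score $\frac23\big(\hat f_j(S)-|S|\Delta_j\big)$.
9. Return the solution with the largest score.

#### 4.3.2 Two or more hops.

THEOREM 4. *For any fixed $k$, any training set and $\alpha\ge2$, there is a one-pass $\alpha$-approximation using $\tilde O(n+\min\{m,n^2/\alpha\})$ bits.*

PROOF. If $\alpha<\alpha_0$, store the graph and run greedy. Otherwise put $D=\lceil n/\alpha\rceil$, keep the first $D$ edges at every node, and compute the weights of Lemma 1. Call a node *full* if its degree is at least $D$.

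Suppose that some candidate is within $k-1$ hops of a full node. On a shortest such path only the last node is full, so all its edges are kept. The algorithm finds such a candidate and returns it. Its value is at least $D\ge OPT/\alpha$.

Otherwise every edge at a node within $k-1$ hops of a candidate is kept. Then $f(S)$ is known for every set $S$ of candidates. By (F2) and Lemma 1, greedy on $f$ achieves at least $t\cdot OPT/(10(1+a))\ge OPT/\alpha_0$. □

#### 4.3.3 Keeping the greedy ratio.

THEOREM 5. *Let $V_{train}=V$, $k\ge1$ and $\varepsilon\in(0,1)$. A deterministic one-pass algorithm achieves $Q(S)\ge(1-1/e-\varepsilon)OPT$ with $O(n+\min\{m,n^2/(\varepsilon B)\})$ words.*

The algorithm spends a small part of the budget during the stream, using a threshold rule as in streaming coverage [3]. These seeds make the discarded edges irrelevant for every $k$.

PROOF. Put $D=\lceil n/(\varepsilon B)\rceil$. Start with $S_0=\emptyset$ and all nodes unmarked. Treat each edge as two arcs, and store an arc with its similarity if its head is unmarked.

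When a node $u$ has $D$ stored outgoing arcs, add $u$ to $S_0$, mark their $D$ heads, and delete all stored arcs into those heads. At most $nD$ arcs are ever stored. Each such event marks $D$ new nodes, so $|S_0|\le\varepsilon B$. At the end, every arc into an unmarked node is stored.

We claim that $Q(S)$ can be evaluated for every $S\supseteq S_0$. Every marked node is within one hop of $S$. On any shortest path from $S$, consider the last node that is marked or lies in $S$. All later arcs enter unmarked nodes and are stored. So a search that starts with $S$ at distance 0 and the other marked nodes at distance 1 finds $\delta_k(S)$. A node outside $\delta_k(S)$ is unmarked, so all its edges and similarities are known. This proves the claim.

Now run $B-|S_0|$ greedy steps from $S_0$. By (F2), the value is at least $(1-e^{-(1-\varepsilon)})OPT\ge(1-1/e-\varepsilon)OPT$. □

## 5 CONCLUSION

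In this paper, we determined the one-pass memory cost of AIM in the three settings of Table 1, up to polylogarithmic factors and a nearly linear additive term. At a constant approximation factor and $m\le n^2/B$, no algorithm improves substantially on storing the graph. For one hop, this cost is caused entirely by indirect involvement.

One case remains open. When $k\ge2$ and every node is a candidate, our bounds do not determine the dependence on a polynomially large $\alpha$. Our lower bounds also use a worst-case edge order, and we do not know what they become for a random order.

## A PROOF OF THEOREM 3

We analyze DoubleSample through three lemmas. Let $S^*$ maximize $f$ among sets of at most $B$ candidates, and put $F=f(S^*)$. Define $f_0(S)=w(\delta_1(S)\cap V_0)$ and $W=f_0(S^*)$. These quantities do not depend on the samples $A_j$ and $R_j$. In Lemmas 3 and 4 we condition on $w$ and $Z$.

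LEMMA 2. *With probability $1-o(1)$, either $\Gamma\ge F/(4\alpha)$, or both $W\ge F/2$ and $\omega\le W/(2\alpha B)$.*

PROOF. Call $r$ *crowded* if $\delta_1(r)$ has more than $D$ candidates. The list $Z$ misses these candidates with probability at most $e^{-\alpha BD/n}\le n^{-2}$. So with probability $1-o(1)$, the crowded nodes lie in at most $\alpha B$ groups. Their total weight is then at most $\alpha\Gamma$.

Any set of at most $B$ guarded nodes lies in at most $B$ groups, so it weighs at most $\Gamma$. Hence fewer than $B$ guarded nodes weigh more than $\omega=\Gamma/B$, and together they weigh at most $\Gamma$.

Every node of $\delta_1(S^*)$ has a guard, so $W\ge F-(\alpha+1)\Gamma$. If $\Gamma<F/(4\alpha)$, this gives $W\ge F/2$ and $\omega<F/(4\alpha B)\le W/(2\alpha B)$. □

LEMMA 3. *With probability $1-o(1)$, for every $j$ and every $S\subseteq A_j$,*
$$|\hat f_j(S)-f_0(S)|\le f_0(S)/2+|S|\Delta_j.$$
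*In particular, the score of every solution $S$ is at most $f(S)$.*

PROOF. If $p_j=1$, the estimate is exact. Otherwise fix a nonempty set $S\subseteq V$. The expression defining $\hat f_j(S)$ is a sum of independent variables in $[0,\omega/p_j]$ with mean $f_0(S)$. By (F1) with $\lambda=15L|S|$, the inequality fails with probability at most $2n^{-3|S|}$. Take a union bound over all sets and the $J+1\le L+1$ levels.

The scores of Step 8 are then at most $f_0(S)\le f(S)$. The score $\Gamma$ is valid because each guard covers its group. □

Put $\theta_j=\dfrac{\beta W}{4\kappa2^jB}$.

LEMMA 4. *Suppose $W>0$. With probability at least $0.98$, there are a level $j$ and a nonempty set $S^\circ\subseteq S^*\cap A_j$ with*
$$f_0(S^\circ)\ge\max\{W/(4\alpha),\;|S^\circ|\theta_j\}.$$

PROOF. Assign each node of $\delta_1(S^*)\cap V_0$ to one seed that covers it. The *share* of a seed is the weight assigned to it, so the shares sum to $W$.

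Class 0 consists of the seeds with share at least $\theta_0$. For $1\le j\le J$, class $j$ consists of those with share in $[\theta_j,2\theta_j)$. Since $2^J>\beta/(2\kappa)$, we have $\theta_J<W/(2B)$. So the classes hold at least $W/2$ in total.

If class 0 holds at least $W/4$, take it as $S^\circ$. This is allowed because $A_0$ contains all candidates.

Otherwise some class $j\ge1$ holds at least $W/(4L)$. Its size $N$ satisfies
$$N\ge\frac{W}{8L\theta_j}=\frac{300\cdot2^jB}{\beta}\ge300\cdot2^j.$$
Let $S^\circ$ be its intersection with $A_j$. By Chebyshev's inequality, $|S^\circ|\ge N2^{-j}/2$ with probability at least $1-4/300$. Since $J\ge1$, we have $2^j\le\beta/\kappa\le\alpha/\kappa$. Hence
$$f_0(S^\circ)\ge|S^\circ|\theta_j\ge\frac{W}{16L2^j}\ge\frac W\alpha.\qquad\square$$

### A.1 Approximation Factor

Assume the events of Lemmas 1–3. We show that some solution has score at least $F/(56\alpha)$. This is immediate if $\Gamma\ge F/(4\alpha)$.

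Otherwise $W\ge F/2$. Assume also the event of Lemma 4, and take its $j$ and $S^\circ$. By Lemma 2,
$$\Delta_j\le15L\cdot\frac{W}{2\alpha B}\cdot\frac{\alpha\beta}{\kappa^22^j}=\frac{\theta_j}{20}.$$
Thus $|S^\circ|\Delta_j\le f_0(S^\circ)/20$, and Lemma 3 gives $\hat f_j(S^\circ)\ge0.45f_0(S^\circ)$.

By (F2), the greedy prefix of size $|S^\circ|$ has $\hat f_j\ge0.27f_0(S^\circ)$. Its score is at least
$$\tfrac23(0.27-0.05)f_0(S^\circ)\ge\frac{f_0(S^\circ)}7\ge\frac{F}{56\alpha}.$$

By Lemma 3, the output $S$ has $f(S)\ge F/(56\alpha)$. Lemma 1 then gives
$$Q(S)\ge\frac t3\cdot\frac1{56\alpha}\cdot\frac{OPT}{2(1+a)}=\frac{OPT}{\alpha_0\alpha}.$$

### A.2 Memory

Steps 1–4 use $\tilde O(n)$ bits. In Step 5, at most $\min\{2m+n,\,nD\}$ pairs are eligible. Each is stored at level $j$ with probability $2^{-j}p_j\le\kappa^2/(\alpha\beta)$. The expected number of stored pairs is therefore $\tilde O(n+\Phi_1)$.

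Abort if the number exceeds ten times this bound. By Markov's inequality, the total failure probability is at most $0.1+0.02+o(1)<1/3$.

Finally, for a target factor $\alpha\ge\alpha_0$ with $\alpha B<n$, run the algorithm with parameter $\lfloor\alpha/\alpha_0\rfloor$. This changes $\Phi_1$ by a constant factor. If $\alpha B\ge n$, return arbitrary seeds. □
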